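\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\sL}{\mathsf L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Replica bounds for the diluted $p$-spin model with odd $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Franz and Leone proved for even $p$ that the replica symmetric functional
of the diluted $p$-spin model, and its one-step functional on symmetric
field distributions, bound the free energy from below. They conjectured
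the same for odd $p$. We prove this conjecture. The bounds hold in the
thermodynamic limit at all temperatures and densities, for integrable
symmetric couplings and integrable external fields. They follow from a
result on general Ising clauses: the remainder of an $r$-step
interpolation needs to be checked only on $r$-step order parameters. We
also show that the symmetry of the one-step distributions cannot be
dropped. For every odd $p\ge3$, at large connectivity, at a suitable
temperature and in a small nonzero field, a non-symmetric one-step trial
violates the bound. In these models the M\'ezard--Parisi variational
formula, recently proved for even $p$, is false.
\end{abstract}

\section{Introduction}

The replica and cavity methods express the free energy of a mean field
spin glass through a functional of a hierarchical order parameter. For
sparse random graphs this theory was developed by M\'ezard and Parisi
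\cite{MP}. Franz and Leone \cite{FL} related it rigorously to the true
free energy by adapting Guerra's interpolation \cite{Guerra}. For clauses
of even size $p$ they obtained a replica symmetric (RS) lower bound, and a
lower bound with one step of replica symmetry breaking (1RSB), in which the
order parameter is a law on \emph{symmetric} distributions of cavity
fields.

Much has been added since. Panchenko and Talagrand \cite{PT} extended the
bounds to arbitrary order parameters with any number of steps, and other
degree distributions were treated in \cite{FLT,LO}. In 2026 OpenAI
\cite{OAI} and Panchenko \cite{PanMP} proved that the best of the bounds
is exact, which is the M\'ezard--Parisi formula. Panchenko \cite{PanFdS}
then derived the M\'ezard--Parisi ansatz for the spin distributions.

For the $p$-spin model, which contains random XOR-SAT, these bounds and
the resulting formula require $p$ to be even. The remainder of the
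interpolation is a positive combination of averages of
\begin{equation}\label{Pi}
\Pi(u,v)=u^p-p\,uv^{p-1}+(p-1)v^p ,
\end{equation}
where $u$ is a multi-overlap of the interpolating system and $v$ is the
corresponding moment of the order parameter. For even $p$ this polynomial
is nonnegative. For odd $p$ it is nonnegative when $u,v\ge0$, but not in
general. Franz and Leone conjectured that their bounds hold for odd $p$ as
well, on the ground that negative multi-overlaps should not occur; see also
\cite{FLT}. In $K$-SAT the difficulty is only apparent, as Talagrand
observed (see \cite[Section~2]{PanMP}). In fully connected models it is
removed by his positivity principle \cite{Tal}. That principle concerns two
replicas, while the diluted model involves every even number of them. We
know of no earlier proof of the conjectured bounds that covers all
temperatures and densities.

Here we prove the conjecture and show that its natural extension is false.
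There are three results, all for $N\to\infty$ and for disorder with a
finite first moment.
\begin{enumerate}
\item For any random Ising clause whose law is invariant under permutations
of its arguments, the bound given by an $r$-step order parameter holds as
soon as the remainder has the right sign on all $r$-step order parameters
with the same Parisi exponents (Theorem~\ref{general}).
\item For the $p$-spin model with symmetric couplings, the RS bound and the
symmetric 1RSB bound hold for every $p\ge2$ and in any external field
(Theorems~\ref{RS} and~\ref{RSB}). So does every $r$-step bound whose
innermost field distributions are symmetric.
\item For every odd $p\ge3$ there are $\pm J$ models, with large
connectivity and a small nonzero field, in which a non-symmetric 1RSB order
parameter violates the bound (Theorem~\ref{counter}). The parity assumption
therefore cannot be deleted from the theorems of \cite{PT} and \cite{OAI}.
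\end{enumerate}

We do not prove that multi-overlaps are positive. The idea is instead the
following. The interpolating system may break replica symmetry at many more
levels than the order parameter does. At each extra level, the $p$ spins of
a new clause see the same random weights of the states. We give every spin
its own independent weights. This leaves all one-spin quantities unchanged,
and by Minkowski's inequality for exponents below one it can only increase
the contribution of a clause to $\log Z$. Once the extra levels have been
removed in this way, the sign of the remainder is elementary.

To apply this idea we need the multi-overlaps to concentrate on a fine
auxiliary hierarchy. The method for this step is that of \cite{OAI}, where
it serves to prove the opposite inequality. It uses identities of the type
introduced by De Sanctis and Franz \cite{DSF}. We prove the version that we
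need in full. Fine auxiliary hierarchies were used earlier by Mourrat
\cite{Mourrat} to obtain bounds in non-convex Gaussian models.

Section~2 fixes the notation. Section~3 gives the general comparison, then
the RS and 1RSB bounds, then the counterexample. Section~4 lists what
remains open. Appendix~A proves the concentration of the multi-overlaps,
and Appendices~B and~C contain the estimates behind the counterexample.

\section{Notations}

Fix $p\ge2$ and $\alpha>0$, and write $\pi(\lambda)$ for a Poisson variable
of mean $\lambda$. A clause is a random function
$\theta:\{-1,1\}^p\to\mathbb R$ whose law is invariant under permutations
of the arguments. The external field is a real random variable $h$. We
always assume
\begin{equation}\label{integr}
\E\|\theta\|_\infty+\E|h|<\infty .
\end{equation}
With independent copies $\theta_\mu$, $h_i$ and independent uniform indices
$i^\mu_j\in\{1,\dots,N\}$, put
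\[
Z_N=\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\sum_{\mu\le\pi(\alpha N)}
\theta_\mu(\sigma_{i^\mu_1},\dots,\sigma_{i^\mu_p})
+\sum_{i\le N}h_i\sigma_i\Big),\qquad P_N=\frac1N\E\log Z_N .
\]
The temperature is absorbed in $\theta$ and $h$. An upper bound on the
pressure $P_N$ is a lower bound on the free energy. The \emph{$p$-spin
model} is the case $\theta=J\sigma_1\cdots\sigma_p$ with $J$ symmetric.

\paragraph{Hierarchical averages.}
Take exponents $0=m_0<m_1<\dots<m_r<m_{r+1}=1$. A \emph{path} is a sequence
$\omega_0,\dots,\omega_{r+1}$ of variables in standard Borel spaces, each
drawn from a kernel given the earlier ones. We call $\omega_l$ the variable
of level $l$, and $\E_l$ integrates it. By representing the kernels with
uniform variables, one may always take the levels to be independent. When
several independent paths occur in a formula, $\E_l$ integrates level $l$
in all of them. Clauses, fields, Poisson numbers and site indices belong to
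level $0$.

Let $f>0$ be a function of the path, with $|\log f|$ bounded by an
integrable variable of level $0$. Define
\[
f_{r+1}=f,\qquad f_{l-1}=(\E_lf_l^{m_l})^{1/m_l},\qquad
\LL(f)=\E\log f_0 .
\]
The functional $\LL$ is monotone, and additive on products of independent
factors. Also
\begin{equation}\label{lip}
|\log f-\log g|\le c\quad\Longrightarrow\quad|\LL(f)-\LL(g)|\le\E c
\end{equation}
for any variable $c$ of level $0$. To \emph{tilt by $f$} is to multiply the
kernel of each level $l\ge1$ by $(f_l/f_{l-1})^{m_l}$. By backward
induction, $\LL(fg)-\LL(f)$ is the hierarchical average of $g$ for the
kernels tilted by $f$.

\paragraph{Trials.}
An \emph{$r$-step trial} consists of exponents as above and a
$\{-1,1\}$-valued function $y$ of a path. Its magnetization
$\bar y=\E_{r+1}y$ is the hyperbolic tangent of the cavity field. The trial
is \emph{RS} if $r=0$. It is \emph{symmetric} if $r\ge1$ and the
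conditional law of $\bar y$ given the levels $0,\dots,r-1$ is symmetric.
For trials with common exponents let
\[
B(y^1,\dots,y^p)=\LL\big(e^{\theta(y^1,\dots,y^p)}\big),
\]
where each argument uses its own independent path. The replica functional
is
\begin{equation}\label{Phi}
\Phi(y)=\LL\Big(\sum_{s=\pm1}\exp\Big(hs+\sum_{k\le\pi(\alpha p)}
\theta_k(s,y_{k,2},\dots,y_{k,p})\Big)\Big)-\alpha(p-1)B(y,\dots,y),
\end{equation}
with independent copies $y_{k,j}$ of $y$. This is the form used in
\cite{PT,OAI}. The order parameters of \cite{FL} are RS trials and
symmetric one-step trials.

\paragraph{Trees of replicas.}
A \emph{tree} is a finite rooted tree whose leaves all have depth $r+1$.
Give each vertex $v$ a variable of level $|v|$, drawn from the kernel given
its ancestors, independently for different children. Each leaf $\ell$ then
carries a path. We write $\E_T$ for the expectation on the tree $T$, and
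$\E^f_T$ when the kernels are tilted by $f$. The moments of a trial are
\[
Q_T(y)=\E_T\prod_{\ell}y(\ell).
\]

Put $c_v=1$ if $v$ is a leaf, and $c_v=m_{|v|}-k_vm_{|v|+1}<0$ if $v$ has
$k_v\ge1$ children. The sum over $v$ and its descendants telescopes:
\begin{equation}\label{tele}
\sum_{v'\succeq v}c_{v'}=m_{|v|}.
\end{equation}
In particular, if $T$ has $n$ leaves, the numbers $-c_v$ at the internal
vertices add up to $n$. Let $T+v$ be the tree obtained by attaching at $v$
a new branch, ending in a new leaf $\ell_v$. If $v$ is a leaf, set $T+v=T$
and $\ell_v=v$.

The density of $\E_T^f$ with respect to $\E_T$ is $\prod_vf_v^{c_v}$, where
$f_v$ is $f_{|v|}$ evaluated at $v$. If $f$ depends smoothly on a
parameter, then $\partial\log f_v$ is the tilted conditional mean of
$\partial\log f$ given the path down to $v$. Hence, for a fixed bounded
function $\phi$,
\begin{equation}\label{diff}
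\partial\,\E^f_T\phi=\sum_vc_v\,\E^f_{T+v}
\big[\phi\;\partial\log f(\ell_v)\big].
\end{equation}

Let $\rho_n$ be the law of the tree grown from a single path as follows:
when there are $j<n$ leaves, attach a branch at the internal vertex $v$
with probability $-c_v/j$. If $|b|\le b_0<1$, then
\begin{equation}\label{log}
\LL(1-b)=-\sum_{n\ge1}\frac1n\sum_T\rho_n(T)\,\E_T\prod_\ell b(\ell).
\end{equation}
Indeed, take $f=1-sb$ and differentiate $\E_T^f\prod_\ell(b/f)(\ell)$ in
$s$. The leaf terms in \eqref{diff} cancel the derivatives of the
denominators. By induction, the $n$-th derivative of $\LL(f)$ is
$-(n-1)!\sum_T\rho_n(T)\E^f_T\prod_\ell(b/f)(\ell)$. The integral remainder
in Taylor's formula at $s=1$ is at most $b_0^n/(1-b_0)$, which proves
\eqref{log}. Both \eqref{diff} and \eqref{log} also hold conditionally on
level $0$. This calculus on trees is taken from \cite{OAI}.

\section{The general strategy}

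For two trials with the same exponents, define the remainder
\[
\Delta(x,y)=B(x,\dots,x)-pB(x,y,\dots,y)+(p-1)B(y,\dots,y).
\]

\begin{theorem}\label{general}
Assume \eqref{integr}. For every $r\ge0$ and every $r$-step trial $y$,
\[
\limsup_{N\to\infty}P_N\le\Phi(y)+\alpha\sup_x\Delta(x,y),
\]
where $x$ ranges over the $r$-step trials with the same exponents as $y$.
\end{theorem}

The usual interpolation needs a sign condition for arbitrary Gibbs
measures. Here, when $r=0$ for instance, it is needed only for independent
spins with i.i.d.\ magnetizations.

We begin the proof with two reductions. By \eqref{lip}, truncating $\theta$
and $h$ changes $P_N$, $\Phi$ and $\Delta$ by amounts that are small
uniformly in $N$ and in the trials. So we take $\theta$ and $h$ bounded.
Next, if $|\log f|\le c$, the derivative of $m\mapsto m^{-1}\log\E f^m$
lies in $[0,c^2/2]$. Thus $\Phi$ and $\Delta$ are continuous in the
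exponents, uniformly in the trials, and we take the exponents of $y$
rational.

Let $K$ be a large multiple of their denominators. We work with the
exponents $l/K$, $0\le l\le K$, and regard $y$ as a trial that does not
depend on the extra levels. Let $\sigma$ be uniform on $\{-1,1\}^N$ and
place it at the last level. The interpolation of \cite{FL,PT} is
\[
H_t=\sum_{\mu\le\pi(\alpha tN)}
\theta_\mu(\sigma_{i_1^\mu},\dots,\sigma_{i_p^\mu})
+\sum_{k\le\pi(\alpha p(1-t)N)}\theta'_k(\sigma_{i_k},y_{k,2},\dots,y_{k,p})
+\sum_ih_i\sigma_i ,
\]
with independent clauses and uniform indices. We add a perturbation
$H^{\rm pert}$, defined in Appendix~A. It depends on an auxiliary random
parameter $u$ but not on $t$, and $\E\|H^{\rm pert}\|_\infty=o(N)$ for
fixed $K$, uniformly in $u$. Put
$\varphi(t)=\log2+N^{-1}\LL(e^{H_t+H^{\rm pert}})$. Since the sites are
independent in $H_0$,
\[
\varphi(1)=P_N+o(1),\qquad
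\varphi(0)=\Phi(y)+\alpha(p-1)B(y,\dots,y)+o(1).
\]
Let $\LL^*$ be the hierarchical average for the kernels tilted by
$e^{H_t+H^{\rm pert}}$. Differentiating the Poisson weights gives
\[
\varphi'(t)=\alpha\,\LL^*\big(e^{\theta(\sigma_{i_1},\dots,\sigma_{i_p})}\big)
-\alpha p\,\LL^*\big(e^{\theta(\sigma_i,y_2,\dots,y_p)}\big).
\]
Under the tilted kernels, the spin $\sigma_i$ at a uniform site is itself a
trial, with $K-1$ steps. Call it $x_{t,u}$. The second average above is
exactly $B(x_{t,u},y,\dots,y)$. The first one is handled by the next lemma,
where $\Av$ is the average over $u$ and over $t$ uniform in $[0,1]$.

\begin{lemma}\label{factor}
$\displaystyle\lim_{K\to\infty}\limsup_{N\to\infty}\Av\Big|
\LL^*\big(e^{\theta(\sigma_{i_1},\dots,\sigma_{i_p})}\big)
-B(x_{t,u},\dots,x_{t,u})\Big|=0$.
\end{lemma}

The proof is in Appendix~A. Integrating $\varphi'$, we find
\begin{equation}\label{sumrule}
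\lim_{K\to\infty}\limsup_{N\to\infty}
\big|P_N-\Phi(y)-\alpha\Av\Delta(x_{t,u},y)\big|=0 .
\end{equation}
The trial $x_{t,u}$ has many more levels than $y$. The main step is to
remove them.

\begin{lemma}\label{remove}
Let $a<c<b$ be three consecutive exponents of a trial $x$, where $a=0$ and
$b=1$ are allowed. There is a trial $x'$, whose exponents are those of $x$
with $c$ deleted, such that
\[
B(x,\dots,x)\le B(x',\dots,x'),\qquad B(x,y,\dots,y)=B(x',y,\dots,y)
\]
for every trial $y$ that does not depend on the level with exponent $c$.
\end{lemma}

\begin{proof}
Take the levels independent and name them by their exponents. Write
$\|G\|_\lambda=(\E G^\lambda)^{1/\lambda}$ and $\|G\|_0=\exp\E\log G$. Put
$\gamma=c/b$ and $\lambda=a/b$, so that $0\le\lambda<\gamma<1$.

Let $(w_k)$ be a Poisson process of intensity $w^{-1-\gamma}dw$ on
$(0,\infty)$. Its sum $\Sigma$ is $\gamma$-stable, so $\E\Sigma^\lambda$
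and $\E|\log\Sigma|$ are finite. If $G_k$ are independent copies of a
positive variable $G$ with bounded logarithm, then $\sum_kw_kG_k$ has the
law of $\|G\|_\gamma\Sigma$, as their Laplace transforms show. Let $(v_k)$
have the law of $(w_k/\Sigma)$ under the probability with density
proportional to $\Sigma^\lambda$. We obtain the classical
Poisson--Dirichlet identity
\begin{equation}\label{PD}
\Big\|\sum_kv_kG_k\Big\|_\lambda=\|G\|_\gamma .
\end{equation}

Let $\zeta$ be the variable of $x$ at level $c$. To define $x'$, add to
level $a$ the weights $(v_k)$ and independent copies $(\zeta_k)$ of
$\zeta$. At level $b$ draw in addition an index $k$ with probability $v_k$,
and use $\zeta_k$ in place of $\zeta$. Independent copies of $x'$ thus
carry independent weights.

Consider a positive function of $n$ copies of $x$ and of other variables,
none of which lies at level $c$. Fix the original variables of the levels
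up to $a$. Let $G(\zeta^1,\dots,\zeta^n)$ be the $b$-th power of the result
of averaging the levels $b$ and above. With $x$, the average over level $c$
gives $\|G\|_\gamma^{1/b}$. With $x'$, average the levels $b$ and above,
and then the new variables of level $a$. The result is the power $1/b$ of
the left side of
\begin{equation}\label{mink}
\Big\|\sum_{k_1,\dots,k_n}v^1_{k_1}\cdots v^n_{k_n}\,
G(\zeta^1_{k_1},\dots,\zeta^n_{k_n})\Big\|_\lambda\ \ge\ \|G\|_\gamma .
\end{equation}
We claim that \eqref{mink} holds, with equality for $n=1$. The case $n=1$
is \eqref{PD}. For $n>1$, first take the $\lambda$-mean over the first copy
only. By \eqref{PD} it equals the left side of
\[
\Big\|\sum_{k_2,\dots,k_n}v^2_{k_2}\cdots v^n_{k_n}
G(\,\cdot\,,\zeta^2_{k_2},\dots,\zeta^n_{k_n})\Big\|_\gamma
\ge\sum_{k_2,\dots,k_n}v^2_{k_2}\cdots v^n_{k_n}
\big\|G(\,\cdot\,,\zeta^2_{k_2},\dots,\zeta^n_{k_n})\big\|_\gamma ,
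\]
and this is Minkowski's inequality for $\gamma<1$. Now apply the induction
hypothesis to the function $\|G(\,\cdot\,,\zeta^2,\dots,\zeta^n)\|_\gamma$.
This proves \eqref{mink}.

The remaining averages are monotone and are the same for $x$ and $x'$. The
cases $n=p$ and $n=1$ give the two assertions.
\end{proof}

Apply Lemma~\ref{remove} to $x_{t,u}$ once for each extra level. The
remainder $\Delta(\cdot,y)$ never decreases, and we end with a trial that
has the exponents of $y$. Together with \eqref{sumrule}, this proves
Theorem~\ref{general}. \hfill$\square$

\subsection{The RS bound}

From now on we consider the $p$-spin model. With $\tau=\tanh J$ we have
$e^\theta=\cosh J\,(1+\tau\sigma_1\cdots\sigma_p)$. Apply \eqref{log}
conditionally on $J$. Since $J$ is symmetric,
\begin{equation}\label{Bexp}
B(y^1,\dots,y^p)=\E\log\cosh J-\sum_{n\ge2\text{ even}}\frac{\E\tau^n}{n}
\sum_T\rho_n(T)\prod_{j\le p}Q_T(y^j).
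\end{equation}
The series converges absolutely because $\E|J|<\infty$. Therefore
\begin{equation}\label{Dexp}
\Delta(x,y)=-\sum_{n\ge2\text{ even}}\frac{\E\tau^n}{n}
\sum_T\rho_n(T)\,\Pi\big(Q_T(x),Q_T(y)\big).
\end{equation}
Recall that $\Pi\ge0$ on $[0,\infty)^2$, by the convexity of $u^p$ on
$[0,\infty)$.

\begin{theorem}\label{RS}
Consider the $p$-spin model with any $p\ge2$ and $\alpha>0$, with $J$
symmetric and $\E|J|+\E|h|<\infty$. Then $\limsup_NP_N\le\Phi(y)$ for every
RS trial $y$.
\end{theorem}

\begin{proof}
By Theorem~\ref{general} it suffices to show that $\Delta(x,y)\le0$ for RS
trials $x$. For $r=0$ the only tree with $n$ leaves is a star. For even
$n$, both $Q_T(x)=\E\bar x^n$ and $Q_T(y)=\E\bar y^n$ are nonnegative, and
\eqref{Dexp} applies.
\end{proof}

\subsection{The 1RSB bound}

The case $r=1$ of the next theorem is the second bound conjectured in
\cite{FL}.

\begin{theorem}\label{RSB}
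Under the assumptions of Theorem~\ref{RS}, $\limsup_NP_N\le\Phi(y)$ for
every symmetric trial $y$, with any number $r\ge1$ of steps.
\end{theorem}

\begin{proof}
Integrating the last level gives
$Q_T(y)=\E_T\prod_{|v|=r}\bar y(v)^{k_v}$. The factors are independent
given the levels below $r$. So for a symmetric trial $Q_T$ vanishes unless
all these $k_v$ are even, and it is always nonnegative.

Let $x$ be any trial with the exponents of $y$. Put $\tilde x=\epsilon x$,
where $\epsilon$ is an independent fair sign at level $r$. Then $\tilde x$
is symmetric, so $\Delta(\tilde x,y)\le0$ by \eqref{Dexp}. By
Theorem~\ref{general} it remains to show that
$\Delta(x,y)\le\Delta(\tilde x,y)$.

If all $k_v$ at depth $r$ are even, then $Q_T(\tilde x)=Q_T(x)$. Hence
$B(x,y,\dots,y)=B(\tilde x,y,\dots,y)$ by \eqref{Bexp}. For the first term
of $\Delta$, put $A_\pm=\E_r(1\pm|\tau|\bar x_1\cdots\bar x_p)^{m_r}$. Let
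$\mathcal M$ be the iterated power mean over the levels $l=r-1,\dots,1$,
with exponents $m_l/m_r<1$. It is a composition of increasing concave maps,
so $\log\mathcal M$ is concave. Omitting the constant $\E\log\cosh J$,
\[
B(x,\dots,x)=\frac1{m_r}\E\,\frac{\log\mathcal MA_++\log\mathcal MA_-}2
\le\frac1{m_r}\E\log\mathcal M\Big(\frac{A_++A_-}2\Big)
=B(\tilde x,\dots,\tilde x).\qedhere
\]
\end{proof}

Since $Z_N$ is at least its largest term, Theorems~\ref{RS} and~\ref{RSB}
also bound the ground state energy from below. For $\pm J$ couplings and
$h=0$ they bound from below the expected minimal fraction of violated
equations in random XOR-SAT.

\subsection{Non-symmetric trials}

\begin{theorem}\label{counter}
Let $p\ge3$ be odd. There is $\beta>0$ such that, for every sufficiently
small constant field $h>0$, some one-step trial $y$ has the following
property. For all sufficiently large $\alpha$, the $p$-spin model with
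field $h$ and equiprobable couplings $\pm\artanh(\beta/\sqrt\alpha)$
satisfies
\begin{equation}\label{violate}
\liminf_{N\to\infty}P_N>\Phi(y).
\end{equation}
In particular $P_N$ does not converge to the infimum of $\Phi$ over all
trials.
\end{theorem}

As $\alpha\to\infty$ these models approach the fully connected model with
covariance $\xi(q)=\beta^2q^p$. The leading order sees only the two-replica
moments of a trial. The correction of order $1/\alpha$ sees the
four-replica moments. We will make one of the latter negative and leave all
the others unchanged. The Parisi measure of the fully connected model is
defined in Appendix~B, where we prove the following.

\begin{lemma}\label{gauss}
For every $p\ge3$ there is $\beta>0$ such that, for all small $h\ge0$, the
Parisi measure is
\begin{equation}\label{onestep}
m\delta_{q_0}+(1-m)\delta_{q_1},\qquad 0<m<1,\quad q_0<q_1 .
\end{equation}
As $h\downarrow0$ we have $q_0\to0$, while $m$ and $q_1$ have limits in
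$(0,1)$.
\end{lemma}

The measure \eqref{onestep} defines a one-step trial $x$ with exponent $m$:
\begin{equation}\label{xtrial}
w=h+\sqrt{\xi'(q_0)}\,g_0,\qquad
\bar x=\tanh(w+\sqrt v\,g_1),\qquad v=\xi'(q_1)-\xi'(q_0).
\end{equation}
Here $g_0$ is a standard Gaussian at level $0$. The variable $g_1$ is at
level $1$, with density proportional to
$\cosh^m(w+\sqrt v\,g)\,e^{-g^2/2}$. Appendix~C proves the following
criterion.

\begin{lemma}\label{criterion}
Suppose that the Parisi measure at $(\beta,h)$ is \eqref{onestep}. Let $y$
be a one-step trial with exponent $m$, such that $Q_T(y)=Q_T(x)$ for both
trees with two leaves, and
\begin{equation}\label{negative}
\sum_T\rho_4(T)\,\Pi\big(Q_T(x),Q_T(y)\big)<0 .
\end{equation}
Then \eqref{violate} holds for all large $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{counter}]
Take $\beta$ from Lemma~\ref{gauss}. The constants below do not depend on
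the small field $h$. For $r=1$ a tree is a partition $(k_1,\dots,k_j)$ of
its leaves, and
\[
Q_T(x)=\E\,a_{k_1}\cdots a_{k_j},\qquad a_k=a_k(w)=\E_1\bar x^k .
\]
The functions $a_1$ and $a_3$ are odd, smooth and bounded, so
$|a_1|+|a_3|\le C|w|$. Moreover $a_1'=1-a_2+m(a_2-a_1^2)\ge1-a_2$, so
$a_1\sgn w\ge c|w|$ for $|w|\le1$. On the same interval
$a_2a_6-a_4^2\ge c$, by the strict Cauchy--Schwarz inequality and
compactness. Hence we can fix $\eta\in(0,1)$ such that, for $|w|\le\eta$,
the solution of
\[
b_1a_2+b_3a_4=a_1,\qquad b_1a_4+b_3a_6=-\eta\sgn w
\]
satisfies $|b_1|+|b_3|\le1$.

For $|w|>\eta$ put $\bar y=\bar x$. For $|w|\le\eta$ put
$\bar y=\epsilon|\bar x|$, where $\epsilon$ is a sign at level $1$ whose
conditional mean is $b_1|\bar x|+b_3|\bar x|^3$. Then $\E_1\bar y^k=a_k$
for $k=1,2,4$, while $\E_1\bar y^3=-\eta\sgn w$ for $|w|\le\eta$. So $x$
and $y$ have the same moments on all trees with two or four leaves, except
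for the partition $(3,1)$. This partition has positive probability under
$\rho_4$.

Let $s^2=\E w^2$. Then $s>0$ because $h>0$, and $s\to0$ as $h\downarrow0$.
Since $w$ is Gaussian, $\E|w|\ge cs$. For small $h$ we get
\[
|Q_{(3,1)}(x)|\le Cs^2,\qquad
Q_{(3,1)}(y)\le-c\eta\,\E\big[|w|;\,|w|\le\eta\big]+\mathbb P(|w|>\eta)
\le-c's .
\]
Thus $\Pi(Q_{(3,1)}(x),Q_{(3,1)}(y))=Q_{(3,1)}(y)^p\,(p-1+O(s))$, which is
negative because $p$ is odd. This is \eqref{negative}.
\end{proof}

\section{Summary and conclusions}

For odd $p$, the two bounds proposed in \cite{FL} are correct, and the
unrestricted one-step bound is not. The positive results rest on
Lemma~\ref{remove}, which does not depend on the form of the clause. In the
counterexample the negative multi-overlap belongs to the trial. The
physical system enters only through its fully connected limit.

Three questions are left open. The counterexample needs $h\neq0$, and we do
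not know whether the bound holds for all trials when $p$ is odd and $h=0$.
By the inequality $\liminf P_N\ge\inf\Phi$ of \cite{PanMP}, a positive
answer would give the M\'ezard--Parisi formula for random XOR-SAT with odd
$p$. The positivity of the physical multi-overlaps also remains unproved.
Finally, our bounds are asymptotic, whereas for even $p$ they hold for
every $N$.

\appendix

\section{Concentration of the multi-overlaps}

We prove Lemma~\ref{factor}. The marked perturbations, the shift of the
branching depths and the bound \eqref{tv} below follow \cite{OAI}.
Throughout, $\delta=1/K$ and $m_l=l\delta$. Expectations on trees refer to
the kernels tilted by $e^{H_t+H^{\rm pert}}$, at fixed $t$ and $u$. For a
set $A$ of leaves, the multi-overlap is
$R_A=N^{-1}\sum_i\prod_{\ell\in A}\sigma_i(\ell)$. We write $R$ when $A$
consists of all the leaves.

\subsection{The perturbation and its identities}

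A \emph{kind} consists of an integer $0\le k\le K$ and a level
$D_{jj'}\in\{0,\dots,K\}$ for each unordered pair in $\{0,\dots,k\}$. A
term of this kind uses a uniform site $i$ and fair signs $s_1,\dots,s_k$ at
level $0$, and a fair sign $\epsilon_{jj'}$ at level $D_{jj'}$ for each
pair, all independent. The term is
\[
a=\frac1{\log N}\sum_{j=1}^ks_jg_j+uw,\qquad\text{where}\quad
g_j=\sigma_i\prod_{j'\ne j}\epsilon_{jj'},\quad w=s_1\cdots s_k\,g_0 .
\]
The perturbation $H^{\rm pert}$ is the sum of $\pi(N^{3/4})$ independent
terms of each kind. The number $u$ is common to the terms of one kind. It
is uniform on $[0,N^{-1/16}]$, independently for different kinds.

Let $T$ be a tree with a distinguished leaf $\ell_0$. An \emph{extension}
is a sequence $e=(v_1,\dots,v_k)$, where $T_0=T$, $v_j$ is a vertex of
$T_{j-1}$, and $T_j=T_{j-1}+v_j$. Put $\ell_j=\ell_{v_j}$, $T_e=T_k$ and
\[
c(e)=\prod_{j=1}^kc_{v_j},\qquad
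R_e=\frac1N\sum_i\prod_{j=0}^k\sigma_i(\ell_j),
\]
with $c_{v_j}$ computed in $T_{j-1}$. For a tree $S$ with leaves labelled
$0,\dots,k$, let $\mathcal E(T,S)$ be the set of extensions in which
$\ell_0,\dots,\ell_k$ span a labelled copy of $S$. We need two facts about
the coefficients.

First, suppose that in $S$ leaf $j$ leaves the subtree spanned by
$0,\dots,j-1$ at a vertex of depth $d$, which has $n$ children in that
subtree. The admissible $v_j$ are the copy of this vertex and its
descendants, with the subtrees of those $n$ children excluded. By
\eqref{tele}, whatever the earlier admissible choices,
\begin{equation}\label{stepsum}
\sum_{v_j\text{ admissible}}c_{v_j}=m_d-n\,m_{d+1}.
\end{equation}
The sum of $c(e)$ over $\mathcal E(T,S)$ is therefore
\[
\kappa(S)=\prod_{v\in S\text{ branching}}\ \prod_{n=1}^{k_v-1}
(m_{|v|}-n\,m_{|v|+1}).
\]

Second, suppose that $b$ branching vertices of $S$ lie at depths where $T$
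does not branch. Then
\begin{equation}\label{tv}
\sum_{e\in\mathcal E(T,S)}|c(e)|\le C\delta^b,
\end{equation}
where $C$ depends only on the numbers of leaves. Indeed, each of these
vertices becomes a branching vertex at its own step. At that step $v_j$ has
a prescribed depth and exactly one child, so the possible $|c_{v_j}|$ add
up to at most $C\delta$. At any other step they add up to at most $C$.
There are at most $C$ ways to assign the $b$ vertices to steps.

\begin{lemma}\label{ident}
Fix $K$, $T$ and $S$, with $k\le K$. Let $\phi$ be a nonrandom function of
the spin configurations at the leaves of $T$, with $|\phi|\le1$. Then
\[
\lim_{N\to\infty}\Av\Big|\sum_{e\in\mathcal E(T,S)}c(e)\,\E_{T_e}[\phi R_e]
-\kappa(S)\,\E_T\phi\;\E_SR\Big|=0 .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$. Fix a kind, and let $Y$ be the
sum of $w$ over its terms. Let $X(u)=\log f_0$ for
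$f=e^{H_t+H^{\rm pert}}$, as a function of the parameter of this kind.
Write $Y_l$ for the tilted conditional mean of $Y$ given the levels up to
$l$. By \eqref{diff},
\[
X'=Y_0,\qquad X''=\sum_{l=1}^Km_l\,\E[(Y_l-Y_{l-1})^2\mid\omega_0]
\ge\delta\Var(Y\mid\omega_0).
\]
Since $\E|X'|\le N^{3/4}$, integration in $u$ gives
$\Av\E(Y-Y_0)^2\le CN^{3/4+1/16}$.

Adding one term to the Hamiltonian, or changing one $h_i$, changes $X$ by a
bounded amount. So $\Var X\le CN$ by the Efron--Stein and Poisson
Poincar\'e inequalities. With $\bar X=\E X$ and $\gamma=N^{-1/8}$,
convexity gives
\[
|X'(u)-\bar X'(u)|\le\bar X'(u+\gamma)-\bar X'(u-\gamma)
+\frac1\gamma\sum_{u'\in\{u,u\pm\gamma\}}|X(u')-\bar X(u')| .
\]
The averaged expectation of the right side is at most
$C(\gamma N^{3/4+1/16}+\sqrt N/\gamma)$. Altogether,
\[
\Av\E|Y-\E Y|\le CN^{3/4-1/16}.
\]

By the Palm formula for the Poisson family of terms,
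$\E_T[\phi Y(\ell_0)]=N^{3/4}\,\E_T^{e^a}[\phi\,w(\ell_0)]$, where $a$ is
one more independent term. The same holds for a single path and $\phi=1$.
Hence
\begin{equation}\label{fds}
\Av\big|\E_T^{e^a}[\phi\,w(\ell_0)]-\E_T\phi\;\E^{e^a}w\big|\le CN^{-1/16}.
\end{equation}
By \eqref{diff} we may delete the summand $uw$ from this extra term, at a
cost $CN^{-1/16}$.

Let $F(z_1,\dots,z_k)$ be the expectation of $\phi\,g_0(\ell_0)$ on $T$
after a tilt by $\exp\sum_{j\ge1}z_jg_j$. By \eqref{diff}, its derivatives
of each order are bounded uniformly in $N$. The first expectation in
\eqref{fds} is the mean over the signs $s_j$ of
$s_1\cdots s_kF(s/\log N)$. By Taylor's formula it equals
$(\log N)^{-k}\partial_1\cdots\partial_kF(0)+O((\log N)^{-k-1})$. Apply
\eqref{diff} $k$ times, and integrate the site $i$ and the signs
$\epsilon_{jj'}$:
\[
\partial_1\cdots\partial_kF(0)=\sum_ec(e)\,\E_{T_e}[\phi R_e]
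\prod_{j<j'}\mathbf 1\{\ell_j\wedge\ell_{j'}\ge D_{jj'}\}.
\]
Here $\ell\wedge\ell'$ is the depth of the last common ancestor. Treat
$\E^{e^a}w$ in the same way, and multiply \eqref{fds} by $(\log N)^k$. The
indicator of $\mathcal E(T,S)$ is a finite linear combination of the
products of indicators above, and the lemma follows.
\end{proof}

\subsection{The induction on the number of replicas}

A \emph{shape} is a tree in which the depths of the $b$ branching vertices
have been forgotten. We call a bounded quantity $\varepsilon(T)$
\emph{negligible} if, for every shape,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\;
\delta^b\sum_{T\text{ of this shape}}\Av|\varepsilon(T)|=0 .
\]
If the quantity depends on one more depth $l$, we sum over $l$ too and use
$\delta^{b+1}$. Positive powers of nonnegative negligible quantities are
negligible.

Given $\eta>0$, call the depths \emph{regular} if, together with $0$ and
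$K$, they are at mutual distances at least $\eta K$. The other choices
contribute $O(\eta+\delta)$. To prove that a quantity is negligible we may
therefore assume regular depths, and let constants depend on $\eta$ and on
the shape. We will show that
\begin{equation}\label{varneg}
\E_T(R-\E_TR)^2\quad\text{is negligible.}
\end{equation}

On $\mathbb R^N$ use the scalar product $U\cdot V=N^{-1}\sum_iU_iV_i$ and
its norm. Let $V^T_i=\prod_\ell\sigma_i(\ell)$. Let $d$ be the depth of the
first branching vertex of $T$, with $d=K$ for a single path. The part of
$T$ down to depth $d$ is its \emph{stem}, and $\mathcal F_l$ is generated
by the stem down to depth $l\le d$. The vectors
$M^T_l=\E_T[V^T\mid\mathcal F_l]$ form a martingale. If $T$ splits at depth
$d$ into trees $T^1,\dots,T^n$, each taken with the stem, then
$M_d^T=\prod_jM_d^{T^j}$ coordinatewise.

Let $T^-$ be obtained by moving every branching vertex of $T$ one step
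towards the root. Let $d'$ be the depth of its stem, so that $d'=d-1$, or
$d'=K$ for a single path. Put
\[
W_l=M^{T^-}_l\quad(l\le d'),\qquad W=W_{d'} .
\]
For regular depths and large $K$, the trees $T$ and $T^-$ have no branching
depth in common, and $|\kappa(T^-)|\ge c\,\delta^b$.

\paragraph{Step 1: $\E\|M_d^T-W\|^2$ is negligible.}
It is zero for a single path. Otherwise
\[
\|M_d^T-W\|\le\sum_j\|M_d^{T^j}-M_{d-1}^{T^j}\|
+\sum_j\|M_{d-1}^{T^j}-M_{d-1}^{(T^j)^-}\| .
\]
For fixed $T^j$, the mean squares of the martingale increments add up over
$d$ to at most one. So the first sum is negligible. The second is
negligible by induction on the number of leaves and the conditional Jensen
inequality.

\paragraph{Step 2: decorrelation.}
We show by induction on the number of leaves that
\[
\chi(T,l)=\E\,\frac1{N^2}\sum_{i,j}\Cov(V_i^T,V_j^T\mid\mathcal F_l)^2,
\qquad l<d,
\]
is negligible. If $U\in[-1,1]^N$ is independent of $V^T$ given
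$\mathcal F_l$, then $\E(U\cdot(V^T-M_l^T))^2\le\chi(T,l)^{1/2}$ by
Cauchy--Schwarz. Use this to replace the factors $V^{T^j}$ of $V^T$ by
their conditional means, one at a time. We get
\begin{equation}\label{replace}
\E|U\cdot(V^T-M_d^T)|\le\varepsilon(T):=\sum_j\chi(T^j,d)^{1/4}
\end{equation}
whenever $U\in[-1,1]^N$ is independent of the variables on $T$ given
$\mathcal F_d$. For a single path we take $\varepsilon(T)=0$. By the
induction hypothesis, $\varepsilon(T)$ and $\varepsilon(T^-)$ are
negligible.

Let $\widehat T$ consist of two copies of $T$ whose stems are identified
down to depth $l$. Let $S$ be formed in the same way from $T^-$. Choose
$\ell_0$ in the first copy of $T$. In $S$, put the label $0$ in the first
copy and the label $1$ in the second. Primes on $V$ and $W$ will refer to
the second copy in $\widehat T$. Apply Lemma~\ref{ident} to $\widehat T$
and $S$, with $\phi=V^T\cdot(V^T)'$, and divide by $\kappa(T^-)^2$. Since
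$\kappa(S)=-\delta\,\kappa(T^-)^2$, the subtracted term becomes
$O(\delta)$. By \eqref{tv} with $2b$ vertices, the normalized coefficients
have a bounded absolute sum.

By \eqref{replace} and Step~1, we may replace $\phi$ by $W\cdot W'$. For
every $e\in\mathcal E(\widehat T,S)$ the leaves $\ell_0,\dots,\ell_k$ have
the law $\E_S$. So by \eqref{replace} we may replace $R_e$ by
$W\cdot W(\ell_1)$, with an $L^1$ error at most $2\varepsilon(T^-)$. Here
$W(\ell_1)$ is $W$ evaluated on the path of $\ell_1$. The expectation now
depends on $e$ only through $v_1$. By \eqref{stepsum}, summing over
$v_k,\dots,v_2$ gives the factor $\kappa(T^-)^2$. We conclude that
\begin{equation}\label{reduced}
\sum_vc_v\,\E\big[(W\cdot W')(W\cdot W(\ell_v))\big]
\quad\text{is negligible,}
\end{equation}
where $v$ runs over the common vertex at depth $l$ and the deeper vertices
of the second copy.

Condition on the variables of $\widehat T$. At the common vertex the
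coefficient is $m_l-2m_{l+1}$, and $W(\ell_v)$ has mean $W_l$. On the second
stem at a depth $j\in(l,d')$, the coefficient is $m_j-m_{j+1}$ and the mean
is $W'_j$. The remaining vertices have total coefficient $m_{d'}$, by
\eqref{tele}, and give $W'$. With $W'_l=W_l$, the weighted sum of these
means is
\[
-\delta W_l+\sum_{j=l+1}^{d'}m_j(W'_j-W'_{j-1}).
\]
Given the first stem, $(W\cdot W'_j)_{j\ge l}$ is a martingale. Up to
$O(\delta)$, the quantity in \eqref{reduced} is therefore
\[
\sum_{j=l+1}^{d'}m_j\,\E\big(W\cdot(W'_j-W'_{j-1})\big)^2
\ge\eta\,\E\big(W\cdot(W'-W_l)\big)^2
\ge\eta\,\E\big((W-W_l)\cdot(W'-W_l)\big)^2 .
\]
On the other hand
$\chi(T,l)=\E\big((V^T-M^T_l)\cdot((V^T)'-M_l^T)\big)^2$. By
\eqref{replace} and Step~1 this differs from the last expectation by a
negligible amount. The induction is complete.

\paragraph{Step 3: proof of \eqref{varneg}.}
Apply Lemma~\ref{ident} to $T$ and $S=T^-$, with $\phi=R$, and divide by
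$\kappa(T^-)$. By \eqref{tv} the normalized coefficients again have a
bounded absolute sum. The stem of every copy of $S$ lies on the path of
$\ell_0$. So \eqref{replace} and Step~1 allow us to replace $R$ and every
$R_e$ by the same variable $\mathbf 1\cdot W$. The identity then says that
$\Var(\mathbf 1\cdot W)$ is negligible, and \eqref{varneg} follows.

\paragraph{Proof of Lemma~\ref{factor}.}
If $|\theta|\le L$, write $e^\theta=e^L(1-f)$ with $0\le f\le1-e^{-2L}$.
Expand both quantities in the lemma by \eqref{log}. The tails are uniformly
small, so it suffices to treat one order $n$. On a tree $T$, expand
$\prod_\ell f(\ell)$ in monomials of the spins. After the sites are
averaged, a monomial gives $\E_T\prod_{j\le p}R_{A_j}$ in the first
quantity and $\prod_{j\le p}\E_TR_{A_j}$ in the second, for some sets $A_j$
of leaves. The difference is at most $\sum_j(\Var R_{A_j})^{1/2}$. This is
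negligible, by \eqref{varneg} for the subtrees spanned by the $A_j$.
Finally $\rho_n(T)\le C\delta^b$, since the growth rule contributes a
factor $\delta$ whenever it creates a branching vertex. \hfill$\square$

\section{The fully connected model}

Let $\xi(q)=\beta^2q^p$ with $p\ge3$. For a probability measure $\zeta$ on
$[0,1]$, let $\Psi$ solve
\[
\partial_q\Psi=-\tfrac12\xi''(q)\big(\Psi_{xx}+\zeta[0,q]\,\Psi_x^2\big),
\qquad\Psi(1,x)=\log\cosh x .
\]
The Parisi functional is
$\PP(\zeta)=\log2+\Psi(0,h)-\frac12\int_0^1q\,\xi''(q)\,\zeta[0,q]\,dq$.
Let $X_q$ be the diffusion started at $h$ with drift
$\xi''(q)\zeta[0,q]\Psi_x(q,X_q)$ and variance rate $\xi''(q)$. Put
\[
\Gamma(q)=\E\,\Psi_x(q,X_q)^2,\qquad
I(q)=\int_0^q\xi''(s)\,(\Gamma(s)-s)\,ds .
\]
We use three known facts.
\begin{itemize}
\item[(P1)] $\PP$ has a unique minimizer, the Parisi measure \cite{AC1}.
\item[(P2)] $\zeta$ is the minimizer if and only if every point of its
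support maximizes the corresponding function $I$ on $[0,1]$
\cite{Chen,JT}.
\item[(P3)] $\Gamma'(q)=\xi''(q)\,\E\,\Psi_{xx}(q,X_q)^2$. The
$x$-derivatives of $\Psi$ are bounded, and $\Psi$ and these derivatives
depend continuously on $\zeta$, uniformly in $(q,x)$ \cite{AC2}.
\end{itemize}
In the time variable $\xi'(1)-\xi'(q)$, a change of $\beta$ is a change of
$\zeta$ and of the time horizon. So (P3) and Gronwall's inequality show
that $\PP$, $\Gamma$ and $\Gamma'$ are jointly continuous in
$(q,\beta,h,\zeta)$. By (P1) and compactness, the Parisi measure is
continuous in $(\beta,h)$. Since $\Gamma(0)\ge0$ and $\Gamma(1)<1$, every
maximizer of $I$ satisfies $\Gamma(q)=q<1$.

For $h=0$, the one-step phase just below the critical temperature was
established by Zhou \cite{Zhou}. We give a direct argument that includes a
small field.

\begin{proof}[Proof of Lemma~\ref{gauss}]
For $h=0$ and $\zeta=\delta_0$ one has $\Gamma(q)=\psi(\xi'(q))$, where
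\[
\psi(\lambda)=\E\tanh^2(\lambda+Z)=e^{-\lambda/2}\,\E k(Z),\qquad
k(z)=\sinh z\,\tanh z,
\]
and $Z$ is a centered Gaussian of variance $\lambda$. We first check that
$\log\psi$ is strictly concave in $\log\lambda$. Gaussian integration by
parts gives $\lambda\E k(Z)=\E[Z\int_0^Zk]$, so
\[
\frac{\lambda\psi'(\lambda)}{\psi(\lambda)}
=\frac{\E[k(Z)\varrho(|Z|)]}{2\,\E k(Z)},\qquad
\varrho(z)=\frac{z\,\big(k'(z)-\int_0^zk\big)}{k(z)}
=\frac z{\sinh z}\Big(\cos\vartheta+\frac\vartheta{\sin\vartheta}\Big),
\]
with $\vartheta=\arctan\sinh z$. Both factors of $\varrho$ are positive and
strictly decreasing for $z>0$. For the second one, the derivative in
$\vartheta$ is
$\cos\vartheta\,(\sin\vartheta\cos\vartheta-\vartheta)/\sin^2\vartheta<0$.
The derivative of $\lambda\psi'/\psi$ is a positive multiple of the
covariance of $\varrho(z)$ and $z^2$ under the density proportional to
$k(z)e^{-z^2/2\lambda}$ on $(0,\infty)$, and so it is negative. It follows
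that $\log(\Gamma(q)/q)$ is strictly concave in $\log q$.

By (P2), $\delta_0$ is the Parisi measure at $h=0$ exactly when $I\le0$.
This holds for small $\beta$, because $\psi(\lambda)\le\lambda+\lambda^2$.
It fails for large $\beta$, because $\psi(\infty)=1$. Let $\beta_c$ be the
largest $\beta$ for which it holds.

At $\beta_c$ the point $0$ maximizes $I$, and $\Gamma'(0)=0$. Suppose that
$q>0$ is another maximizer. Then $I(q)=0$, while $I<0$ just to the right of
$0$. So $\Gamma(s)>s$ for some $s<q$, and $\Gamma(q)=q$. Strict concavity
gives $\Gamma'(q)<1$, and $\Gamma(s)<s$ for all $s>q$. Thus $I$ has at most
two maximizers, and $\Gamma'<1$ at each of them.

Let $(\beta,h)$ be close to $(\beta_c,0)$, and compute $\Gamma$ and $I$
from its Parisi measure. By continuity, the maximizers of $I$ lie in at
most two small fixed intervals, the first of which contains $0$, and
$\Gamma'<1$ on these intervals. Each contains at most one solution of
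$\Gamma(q)=q$. So the support of the Parisi measure has at most two points.

Fix such a $\beta>\beta_c$. At $h=0$ the Parisi measure is close to
$\delta_0$, so it has an atom in the first interval. This atom is at $0$,
because $\Gamma(0)=0$ by symmetry. The measure is not $\delta_0$, so it has
a second atom, in $(0,1)$. Continuity in $h$ now gives the lemma.
\end{proof}

For the measure \eqref{onestep} the equation for $\Psi$ is solved by the
Cole--Hopf transformation. For the trial \eqref{xtrial} this gives
\begin{equation}\label{selfcons}
Q_{(1,1)}(x)=\Gamma(q_0)=q_0,\qquad Q_{(2)}(x)=\Gamma(q_1)=q_1 .
\end{equation}

\section{The expansion at large connectivity}

We prove Lemma~\ref{criterion}. We combine the cavity scheme of Aizenman,
Sims and Starr \cite{ASS} with an interpolation between diluted and
Gaussian disorder, as in \cite{GT}. Put $\tau=\beta/\sqrt\alpha$ and
$J=\artanh\tau$. We subtract $\alpha\log\cosh J$ from both $P_N$ and
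$\Phi$. A clause then has the weight
$1+\tau\epsilon\,\sigma_{i_1}\cdots\sigma_{i_p}$, with a fair sign
$\epsilon$.

\subsection{The cavity functional}

Let $G$ be a random probability measure on $\{-1,1\}^N$, and let
$\la\cdot\ra$ average over independent replicas $\sigma^1,\sigma^2,\dots$
drawn from it. Let $\sL(G)$ be the law of the array of multi-overlaps
$(R_A)$, indexed by the finite sets of replicas. The closure $\mathfrak L$
of the set of all these laws, over all $N$, is a compact metric space.

Write $\sigma_{I_k}$ for products of $p-1$ spins at independent uniform
sites, and $\sigma_I$ for such a product of $p$ spins. Let $z(\sigma)$ be a
centered Gaussian field with covariance $\xi'(R_{12})$. Define
\begin{align*}
\CC_\tau(G)&=\E\log\Big\la\sum_{s=\pm1}e^{hs}\prod_{k\le\pi(\alpha p)}
(1+\tau\epsilon_ks\,\sigma_{I_k})\Big\ra
-\alpha(p-1)\,\E\log\la1+\tau\epsilon\,\sigma_I\ra,\\
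\CC_0(G)&=\E\log\la2\cosh(h+z)\ra-\frac{\xi'(1)}2
+\frac{(p-1)\beta^2}2\,\E\la R_{12}^p\ra,\\
\DD(G)&=(p-1)\,\E\la R_{1234}^p\ra
-p\,\E\frac{\la R_{1234}^{p-1}\prod_{a\le4}\sinh(h+z(\sigma^a))\ra}
{\la\cosh(h+z)\ra^4}.
\end{align*}
For sets $A_1,\dots,A_k\subset\{1,\dots,n\}$ and independent copies $z_j$
of $z$, put $U=\prod_{j\le k}\cosh(h+z_j)$ and
\[
\mathcal R_{A_1,\dots,A_k}(G)=\E\frac{\big\la\prod_{j\le k}\prod_{a\in A_j}
\tanh(h+z_j(\sigma^a))\prod_{a\le n}U(\sigma^a)\big\ra}{\la U\ra^n}.
\]

The denominators are at least one and the fields have bounded exponential
moments. So truncating the fields causes a uniformly small error. After
truncation, the logarithm and the inverse powers can be approximated by
polynomials. Each Gaussian expression then becomes the average of a bounded
continuous function of the fields and multi-overlaps of finitely many
replicas. This has two consequences.
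\begin{itemize}
\item[(i)] $\CC_0$, $\DD$ and $\mathcal R_{A_1,\dots,A_k}$ extend to
continuous functions on $\mathfrak L$. The first and the last depend only
on the law of the array of two-replica overlaps.
\item[(ii)] In the ratios above, one may replace each Gaussian field by an
independent copy of
\[
z^{(t)}(\sigma)=\sqrt{1-t}\,z(\sigma)
+J\sum_{k\le\pi(\alpha pt)}\epsilon_k\sigma_{I_k},\qquad 0\le t\le1 .
\]
The error tends to $0$ with $\tau$, uniformly in $N$, $G$ and $t$. Indeed,
these fields have uniformly bounded exponential moments. Their joint
characteristic function at any fixed number of configurations approaches
that of $z$, uniformly in the configurations and in $t$.
\end{itemize}

We claim that, uniformly in $N$ and $G$,
\begin{equation}\label{expand}
\CC_\tau(G)=\CC_0(G)+\tfrac14\beta^2\tau^2\,\DD(G)+o(\tau^2).
\end{equation}
The second term of $\CC_\tau$, with its sign, is
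$\alpha(p-1)\sum_{n\ge2\text{ even}}\tau^n\,\E\la R_{1\dots n}^p\ra/n$. It
gives the terms of $\CC_0$ and $\DD$ that contain $p-1$ as a factor, up to
$O(\tau^4)$. For the first term put
\[
F(t)=\E\log\Big\la\sum_se^{s(h+\sqrt{1-t}\,z)}\prod_{k\le\pi(\alpha pt)}
(1+\tau\epsilon_ks\,\sigma_{I_k})\Big\ra-\frac{1-t}2\,\xi'(1).
\]
Let $\la\cdot\ra_t$ be the average over pairs $(s,\sigma)$ with weight
$e^{s(h+z^{(t)}(\sigma))}G(\sigma)$. Gaussian integration by parts and
differentiation of the Poisson weights give
\[
F'(t)=\frac12\E\la s^1s^2\xi'(R_{12})\ra_t
-\alpha p\sum_{n\ge2\text{ even}}\frac{\tau^n}n\,
\E\la s^1\cdots s^nR_{1\dots n}^{p-1}\ra_t .
\]
The term $n=2$ cancels the Gaussian term, and the terms $n\ge6$ are
$O(\tau^4)$. By (ii), the term $n=4$ is $\frac14\beta^2\tau^2$ times the
second part of $\DD$, up to $o(\tau^2)$. This proves \eqref{expand}.

\subsection{One-step trials}

Let $y$ be a one-step trial with exponent $m$, and let $(v_\gamma)$ be
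Poisson--Dirichlet weights with parameter $m$. Let $G_N^y$ be the mixture,
with these weights, of the product measures with magnetizations
$\bar y(\omega_i,\omega_{i\gamma})$, $i\le N$. Here $\omega_i$ and
$\omega_{i\gamma}$ are independent variables of levels $0$ and $1$. As
$N\to\infty$ the sampled sites become distinct, and \eqref{PD} with
$\lambda=0$ gives $\CC_\tau(G_N^y)\to\Phi(y)$.

The labels $\gamma$ partition any $n$ replicas according to the law
$\rho_n$. By the law of large numbers $\sL(G_N^y)\to\sL_y$, the law under
which $R_A=Q_{T(A)}(y)$, where $T(A)$ is the partition of $A$. Hence
\begin{equation}\label{expandy}
\Phi(y)=\CC_0(\sL_y)+\tfrac14\beta^2\tau^2\,\DD(\sL_y)+o(\tau^2).
\end{equation}

Now let $x$ and $y$ be as in Lemma~\ref{criterion}. By \eqref{selfcons},
both $\sL_x$ and $\sL_y$ have the overlap array of the one-step Ruelle
cascade \eqref{onestep}. On this cascade the field $h+z$ is
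$w+\sqrt v\,g_\gamma$, plus an independent Gaussian that is averaged inside
the bracket and cancels from the ratios. We use the change of density
property \cite[Section~2.2]{Book}: if the weights $v_\gamma$ are multiplied
by a positive function $U$ of i.i.d.\ marks, with $\E U^m<\infty$, and then
normalized and reordered, they keep their law and are independent of the
reordered marks, which are i.i.d.\ with law tilted by $U^m$. Applying it
conditionally on level $0$, we obtain
\begin{gather}
\mathcal R_{A_1,\dots,A_k}(\sL_x)=\E\prod_{j\le k}Q_{T(A_j)}(x),
\label{fixed}\\
\DD(\sL_y)=\sum_T\rho_4(T)\big[(p-1)Q_T(y)^p-p\,Q_T(x)Q_T(y)^{p-1}\big].
\notag
\end{gather}
The second formula holds for $y=x$ too. So \eqref{negative} says exactly
that
\begin{equation}\label{gap}
\DD(\sL_y)<\DD(\sL_x).
\end{equation}

\subsection{The true pressure}

Add to the Hamiltonian the term $N^{1/3}\sum_{k\ge1}2^{-k}u_kg_k(\sigma)$.
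Here the $g_k$ are independent centered Gaussian fields with covariances
$R_{12}^k$, and the $u_k$ are i.i.d.\ uniform on $[1,2]$. This changes
$P_N$ by $o(1)$. Let $G_N$ be the perturbed Gibbs measure at fixed
$u=(u_k)$. We use two results from \cite{Book}.
\begin{itemize}
\item[(P4)] Since $\Var\log Z_N=O(N)$, the measures $G_N$ satisfy the
Ghirlanda--Guerra identities
\[
n\,\E\la\phi R_{1,n+1}^k\ra=\E\la\phi\ra\,\E\la R_{12}^k\ra
+\sum_{a=2}^n\E\la\phi R_{1a}^k\ra
\]
for all $n,k$ and all monomials $\phi$ in the overlaps of $n$ replicas, up
to errors that tend to $0$ in $L^1(du)$ \cite[Section~3.2]{Book}.
\item[(P5)] If $\sL\in\mathfrak L$ satisfies these identities, then the law
$\zeta$ of $R_{12}$ lives on $[0,1]$ and determines the law of the overlap
array. For finitely supported $\zeta$ this is the array of a Ruelle
cascade. In all cases $\CC_0(\sL)=\PP(\zeta)-\beta^2/2$
\cite[Chapter~2 and Section~3.5]{Book}.
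\end{itemize}
Put $c_*=\min\PP-\beta^2/2$, so that $\CC_0(\sL_x)=\CC_0(\sL_y)=c_*$.

Fix $\tau$ and $k$, and compare the systems with $N+k$ and $N$ spins. The
covariances of their perturbations differ by $O(N^{-1/3})$. By Gaussian
interpolation we may use the perturbation of the smaller system in both.
With probability $1-O(1/N)$, no clause contains more than one new index.
Each new spin lies in $\pi(\alpha p+o(1))$ clauses, and
$\pi(\alpha N-\alpha k(p-1)+o(1))$ clauses contain no new spin. A bounded
change in the mean of $\pi(\alpha N)$ changes its law by $O(N^{-1/2})$ in
total variation. Hence, in bounded functionals, the Gibbs measure with the
reduced number of clauses may be replaced by $G_N$.

For $k=1$, start from the reduced system and add either the new spin or the
missing clauses. This gives
\begin{equation}\label{cav1}
\E\log Z_{N+1}-\E\log Z_N=\CC_\tau(G_N)+o_N(1).
\end{equation}
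By the symmetry between sites, a moment of $k$ multi-overlaps equals the
corresponding moment of the $k$ new spins, up to $O(1/N)$. Summing over
these spins and using (ii) with $t=1$, we get
\begin{equation}\label{cav2}
\E\Big\la\prod_{j\le k}R_{A_j}\Big\ra_{G_{N+k}}
=\mathcal R_{A_1,\dots,A_k}(G_N)+o_N(1)+o_\tau(1).
\end{equation}
Here $o_N(1)\to0$ for fixed $\tau$, and $o_\tau(1)\to0$ uniformly in $N$.
Both errors are uniform in $u$.

Suppose that $\liminf_MP_M\le\Phi(y)$ along a sequence $\tau\to0$. For each
such $\tau$ we choose a large $M$ with $P_M\le\Phi(y)+\tau^3$. Take $N$
uniform in $\{1,\dots,M\}$, and let $\mathbf E$ average over $N$ and $u$.
Then $\sL_\tau=\sL(G_N)$ is a random element of $\mathfrak L$. If
$M=M(\tau)$ is large enough,
\begin{equation}\label{two}
\mathbf E\,\CC_\tau(G_N)\le\Phi(y)+2\tau^3,\qquad
\mathbf E\,\CC_0(\sL_\tau)\ge c_*-\tau^3 .
\end{equation}
The first inequality follows by summing \eqref{cav1}. The second follows
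from (P4), (P5), the continuity of $\CC_0$ and compactness. By a diagonal
choice of $M(\tau)$ we may also assume that each of the countably many
errors in (P4) and \eqref{cav2} tends to $0$ in $\mathbf E$-mean as
$\tau\to0$.

Insert \eqref{expand} and \eqref{expandy} in \eqref{two}. Since $\DD$ is
bounded,
\begin{equation}\label{limits}
\mathbf E\,\CC_0(\sL_\tau)\to c_*,\qquad
\limsup_{\tau\to0}\mathbf E\,\DD(\sL_\tau)\le\DD(\sL_y).
\end{equation}
Any subsequential limit in distribution of $\sL_\tau$ satisfies the
Ghirlanda--Guerra identities almost surely, so it has $\CC_0\ge c_*$. By
\eqref{limits} it has $\CC_0=c_*$ almost surely. By (P1) and (P5), its
overlap array is then that of $\sL_x$. Consequently
$\mathcal R_{A_1,\dots,A_k}(\sL_\tau)$ converges in probability to the
value \eqref{fixed}, which is the corresponding moment of $\sL_x$.

The laws of $N$ and $N+k$ differ by at most $k/M$ in total variation. So
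\eqref{cav2} shows that every moment of $\sL_\tau$ converges in probability
to that of $\sL_x$. Hence $\sL_\tau\to\sL_x$ in probability, and
\eqref{limits} gives $\DD(\sL_x)\le\DD(\sL_y)$. This contradicts
\eqref{gap} and proves Lemma~\ref{criterion}. \hfill$\square$

\end{document}
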